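# Global Convergence of Perturbed SGD on Two-Layer ReLU Networks with n + 1 Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods can reach the global optimum of a two-layer network with weight decay in the limit of infinite width. How many neurons they actually need has remained open. On arbitrary data, the available bounds require either a width exponential in the input dimension $d$ or a time exponential in the inverse accuracy. We show that $n+1$ ReLU neurons suffice for $n$ samples, for every dataset and every initialization. The algorithm is stochastic gradient descent on both layers, with arbitrarily small perturbations that do not depend on the data. It comes within $\varepsilon$ of the best network of any width in a number of steps that is polynomial in $n$ and $1/\varepsilon$ for each fixed $d$. It also fits every separated dataset in time polynomial in all parameters, including $d$. With $n$ neurons the same algorithm can fail. The main idea is to let the weight decay coefficient of each neuron perform a tiny random walk. This adds no energy on average, yet it keeps some neuron nearly inactive most of the time.

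## 1 Introduction

How wide must a network be before a gradient method can be trusted to train it? Consider a two-layer ReLU network with weight decay on $n$ samples. By Carathéodory's theorem, the optimal value over all widths is already attained with $n+1$ neurons. At essentially this width, every point is also joined to a global minimum by a non-increasing path [11, 25]. These paths run across plateaus, however, and a gradient method has no reason to follow them. Splitting the neurons of a sub-optimal local minimum into copies can produce a sub-optimal local minimum at every larger width.

Guarantees for algorithms are accordingly much weaker. Mean-field analyses establish global convergence at infinite width [7, 17, 27]. Quantifying the necessary width and time is a basic open problem of that theory [3]. The general finite-width results that we know either use exponentially many neurons in $d$ [5], or use Langevin noise and obtain time bounds exponential in the inverse accuracy [6, 19, 20]. Even for the easier task of fitting worst-case data, the known polynomial-time guarantees need a width that grows as the samples get closer together [1, 4, 9, 18, 21]. This leads to the question studied here:

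> *Can a gradient method reach the global optimum on arbitrary data, at a polynomial rate, with only the $n+1$ neurons given by Carathéodory's theorem?*

We prove that it can.

### 1.1 Our Strategy: Drifting Decay Coefficients

A neuron whose weights are almost zero is useful to the algorithm. A small random kick gives it a new direction at almost no cost. If this direction is correlated with the residual, the neuron grows and the objective falls. The difficulty is to make such a neuron available again and again when there is only one neuron to spare.

Suppose that neuron $j$ has its own decay coefficient $\lambda_j$. At a critical point, each active neuron imposes one equation on the $n$-dimensional residual. For generic coefficients, $n+1$ such equations have no common solution, so some neuron is inactive. Liang, Sun and Srikant [15] proved this for networks of rectified quadratic units. That statement concerns exact critical points. Its exceptional set is a union of exponentially many pieces, and it provides no bound on the time an algorithm spends near a plateau.

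We therefore let the coefficients move. After each period of training, every $\lambda_j$ changes by $\pm\Delta$. If all neurons are active, we show that this change is likely to release an amount of energy proportional to $\Delta^{3/2}$, despite the kinks of the ReLU. The objective is linear in the coefficients, so the changes add no energy on average. A random walk can take nearly $\Delta^{-2}$ steps while staying close to its starting point. Since $\Delta^{-2}\Delta^{3/2}$ is large and the available energy is bounded, some neuron must be nearly inactive most of the time.

### 1.2 Overview of Main Results

The following statements hold from an arbitrary initialization.

- With $n+1$ neurons, perturbed SGD competes with every infinitely wide network whose neurons have a bounded density. The running time is polynomial in the density bound (Theorem 1).
- On every dataset, it approaches the global minimum of the ordinary weight decay objective over all widths. The running time is polynomial for each fixed $d$ (Theorem 2).
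- On every separated dataset, it drives the squared loss below $\varepsilon$ in fully polynomial time. The width is $n+1$, however small the separation is (Theorem 3).
- Global convergence can fail with $n$ neurons. It can also fail at every width $m\ge n$ if the decay coefficients are kept equal (Propositions 1 and 2).

Section 2 defines the model and the algorithm, and Section 3 states the theorems. Section 4 examines the roles of the width and the coefficients. Section 5 proves Theorem 1, and Section 6 concludes. The appendices contain the remaining proofs.

### 1.3 Related Works

Chizat and Bach [7] showed that limits of the infinite-width gradient flow are globally optimal for homogeneous models. Wei, Lee, Liu and Ma [27] obtained a polynomial rate at infinite width by continually adding a small mass of random neurons. The exponential growth argument in our Lemma 3 is a single-neuron version of the arguments in these two papers. Chizat [5] gave a finite-width theorem for smooth features, with exponentially many particles. Mean-field Langevin dynamics admits polynomial width [20], but its general rate involves a log-Sobolev bound that is exponentially small in the inverse temperature [6, 19]. Recent work bounds the effective width of SGD solutions in the mean-field regime [14] and proves convergence of small networks for linear targets [23].

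A second line of work fits the data while the hidden weights stay near a random initialization [1, 9, 13, 21]. For the squared loss, width $\tilde O(n^2/\mu^2)$ suffices, where $\mu$ is the least eigenvalue of the tangent kernel matrix [18]. Training only the output layer works with $\tilde O(n/\beta^4)$ ReLUs on $\beta$-separated data [4]. Fewer neurons suffice for random inputs [8]. Theorem 3 concerns worst-case inputs, and its width has no logarithmic factor and no dependence on $\mu$ or $\beta$.

The use of an inactive neuron to certify optimality appears in [11], and neuron-dependent coefficients are used to produce one in [15]. Our Lemma 2 is a quantitative, dynamic counterpart of the latter result. The subsequent paper [16] treats mildly overparameterized ReLU networks. It gives polynomial-time algorithms that reach small test error for convolutional networks, or under an additional distributional assumption.

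One can also leave gradient descent behind. Convex reformulations [22] and conditional gradient methods [2] solve the regularized problem in time exponential in $d$. Explicit re-initialization of the smallest component has been used in tensor decomposition [24]. Our algorithm never inspects, selects or resets a neuron.

### 1.4 Discussions on the Scope of the Results

The algorithm differs from plain SGD in three ways. It receives occasional small kicks, as in perturbed gradient descent [12]. The threshold in the derivative of the ReLU is slightly randomized, which is a form of randomized smoothing [10]. Finally, the decay coefficients drift. All three perturbations vanish as the accuracy parameter tends to zero, even when their effects are added up over the whole run.

The width in our results is sharp, but the running time is far from it. The polynomials have very large degree, and we have not tried to reduce it. The results determine how many neurons are needed for polynomial-time convergence. They do not supply a practical training schedule.

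## 2 Preliminaries

**Network and objective.** We write $|\cdot|$ for the Euclidean norm and for the operator norm. A network of width $m$ has parameters $\theta=(\theta_1,\dots,\theta_m)$, where $\theta_j=(a_j,w_j)\in\mathbb R^{1+d}$. Its output is
$$f(x;\theta)=\sum_{j=1}^m a_j(w_j^\top x)_+ .$$
Biases can be included through a constant input coordinate. Given inputs $x_1,\dots,x_n$ and losses $\ell_1,\dots,\ell_n$, put
$$\psi(a,w)=\big(a(w^\top x_i)_+\big)_{i=1}^n,\qquad L(u)=\frac1n\sum_{i=1}^n\ell_i(u_i).$$
For $\lambda\in(0,1]$, the objective is
$$F(\theta)=L\Big(\sum_{j=1}^m\psi(\theta_j)\Big)+\frac\lambda2|\theta|^2 .$$
We write $F^*$ for its infimum over all parameters and all widths.

**Infinitely wide networks.** Let $\pi$ be the uniform probability measure on the unit sphere $S^d\subset\mathbb R^{1+d}$. For a bounded measurable function $\rho:S^d\to[0,\infty)$, define
$$F(\rho)=L\Big(\int\rho\,\psi\,d\pi\Big)+\frac\lambda2\int\rho\,d\pi .$$

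**Perturbed SGD.** Start from any $\theta^0$ and set $\lambda_1=\dots=\lambda_m=\lambda$. Run $K$ epochs, each consisting of the following operations. All random draws are independent.

1. *Drift.* Add $+\Delta$ or $-\Delta$, with equal probability, to each $\lambda_j$.
2. *Kick.* With probability $q$, replace every $\theta_j$ by $\theta_j+\kappa\xi_j$, where $\xi_j\sim\pi$.
3. *Train.* Take $\tau/\eta$ steps. In each step, draw $i$ uniformly from $[n]$ and $s$ uniformly from $[0,\sigma]$, and update all neurons simultaneously:
$$
\begin{aligned}
a_j&\leftarrow a_j-\eta\big[\ell_i'(f(x_i;\theta))\,(w_j^\top x_i)_+ +\lambda_ja_j\big],\\
w_j&\leftarrow w_j-\eta\big[\ell_i'(f(x_i;\theta))\,a_j\,\mathbb I\{w_j^\top x_i>s\}\,x_i+\lambda_jw_j\big].
\end{aligned}
$$

The output $\theta^{\rm out}$ is the last iterate.

**Schedule.** All parameters are determined by one number $h$, the reciprocal of an integer:
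$$\kappa=h^{9},\quad \tau=h^{-27},\quad \Delta=h^{54},\quad K=h^{-105},\quad q=h^{98},\quad \sigma=h^{133},\quad\eta=\sigma^5. \tag{1}$$
The total number of steps is $K\tau/\eta=h^{-797}$. We will use the identities
$$K\Delta^2=h^3,\qquad \kappa qK=h^2,\qquad \sigma K\tau=h. \tag{2}$$

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Loss and inputs).** Each $\ell_i:\mathbb R\to[0,\infty)$ is convex, has a $1$-Lipschitz derivative, and satisfies $\ell_i(0)\le1$. The inputs satisfy $|x_i|\le1$.

**Remark:** This covers the logistic loss and the squared loss $\frac12(u-y_i)^2$ with $|y_i|\le1$. The inputs need not be distinct or in general position.

The next assumption is used only in Theorem 3.

**Assumption 2 (Separation).** The inputs are unit vectors, and for some $\beta\in(0,1]$ we have $1-(x_i^\top x_{i'})^2\ge\beta^2$ whenever $i\ne i'$.

### 3.2 Comparison with Infinitely Wide Networks

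For a sufficiently large universal constant $c$, let
$$P=\big(2m(1+F(\theta^0))/\lambda\big)^c .$$

**Theorem 1.** *Let $m\ge n+1$ and $h\le1/P$. Under Assumption 1, with probability at least $1-Ph$,*
$$F(\theta^{\rm out})\le\inf_{\rho}\Big\{F(\rho)+Ph\,(1+\|\rho\|_\infty)\Big\}.$$

**Remarks:** (i) The guarantee is for the ordinary objective $F$, in which all neurons have the same coefficient. (ii) The factor $P$ has no explicit dependence on $d$ or on the geometry of the data.

### 3.3 Global Optimum on Arbitrary Data

**Theorem 2.** *Let $m\ge n+1$ and $h\le1/P$. Under Assumption 1, with probability at least $1-Ph$,*
$$F(\theta^{\rm out})\le F^*+P\,h^{1/(d+2)} .$$
*In particular, for $\varepsilon\in(0,1)$, a run of $(P/\varepsilon)^{O(d)}$ steps achieves $F(\theta^{\rm out})\le F^*+\varepsilon$ with probability at least $1-\varepsilon$.*

**Remark:** The benchmark is the best network with freely chosen hidden weights. A polynomial dependence on $d$ should not be expected, since approximating the optimum of ReLU training with weight decay is NP-hard in general [26]. The theorem shows that this cost can be paid entirely in time, with no increase in width.

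### 3.4 Polynomial Time on Separated Data

**Theorem 3.** *Let $m=n+1$ and $\ell_i(u)=\frac12(u-y_i)^2$ with $|y_i|\le1$. Suppose that Assumption 2 holds. Given $\varepsilon\in(0,1)$, set*
$$A=241(d+1)n^3/\beta^2,\qquad \lambda=\varepsilon/A,\qquad 1/h=\lceil4PA/\varepsilon\rceil .$$
*Then, with probability at least $1-\varepsilon$,*
$$\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta^{\rm out})-y_i\big)^2\le\varepsilon .$$
*The number of steps is polynomial in $n$, $d$, $1/\beta$, $1/\varepsilon$ and $|\theta^0|$.*

**Remark:** No algorithm can save more than three neurons in the worst case. Take $x_i$ proportional to $(i/n,1)$ and $y_i=(-1)^i$. A loss below $1/(2n)$ forces the correct sign at every sample. The function $t\mapsto f((t,1);\theta)$ then has at least $n-1$ affine pieces, so $m\ge n-2$.

## 4 Discussions

This section considers what happens when the spare neuron or the drift is removed. The kicks cannot be removed, since $\theta=0$ is a fixed point of the other two operations.

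### 4.1 Network Size

The width in Theorem 2 is exactly optimal for this algorithm.

**Proposition 1.** *For every $n\ge2$ and $m=n$, there are a dataset satisfying Assumption 1, a value of $\lambda$ and an initialization such that $F(\theta^{\rm out})\ge F^*+1/24$ with probability tending to one as $h\to0$.*

### 4.2 Decay Coefficients

Without the drift, equal coefficients can fail however wide the network is. Generic fixed coefficients restore convergence, although our proof then gives no rate.

**Proposition 2.** *Suppose that the drift is omitted.*

1. *For every $m\ge n\ge2$, there are a dataset satisfying Assumption 1, a value of $\lambda$ and an initialization such that $F(\theta^{\rm out})\ge F^*+1/24$ with probability tending to one as $h\to0$.*
2. *Let $m\ge n+1$ and let Assumption 1 hold. For almost every fixed choice of $(\lambda_1,\dots,\lambda_m)\in[\lambda/2,\lambda]^m$, every $\theta^0$ and every $\varepsilon>0$, the inequality*
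$$L\Big(\sum_j\psi(\theta_j^{\rm out})\Big)+\frac12\sum_j\lambda_j|\theta_j^{\rm out}|^2\le F^*+\varepsilon$$
*holds with probability tending to one as $h\to0$.*

## 5 Proof of Theorem 1

Put $B=F(\theta^0)$ and $R=2\sqrt{(B+2)/\lambda}$. Throughout, $C$ denotes a positive quantity bounded by a universal power of $2m(1+B)/\lambda$. It may change from line to line, and $O(\cdot)$ hides such a factor. We use $Ch^{1/2}<1$ for finitely many such quantities, which is valid when $c$ is large enough.

We first introduce a smoothed objective. Let $\varphi(t)=\mathbb E(t-s)_+$, with $s$ uniform on $[0,\sigma]$. Then $\varphi'(t)=\mathbb P(t>s)$ is $(1/\sigma)$-Lipschitz, and
$$0\le t_+-\varphi(t)\le\sigma/2,\qquad |t\varphi'(t)-\varphi(t)|\le\sigma/2 .$$
Define
$$\Psi(a,w)=\big(a\varphi(w^\top x_i)\big)_{i=1}^n,\qquad u(\theta)=\sum_j\Psi(\theta_j),\qquad z(\theta)=\nabla L(u(\theta)),$$
$$G(\theta;\boldsymbol\lambda)=L(u(\theta))+\frac12\sum_j\lambda_j|\theta_j|^2 .$$
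Writing $J\Psi$ for the Jacobian, the properties of $\varphi$ give
$$
\begin{gathered}
|\Psi(v)|\le C|v|^2,\qquad |J\Psi(v)|\le C|v|,\\
|\Psi(v)-\psi(v)|\le C\sigma|v|,\qquad |J\Psi(v)v-2\Psi(v)|\le C\sigma|v|.
\end{gathered}\tag{3}
$$
Assumption 1 implies $|\ell_i'(t)|\le2+|t|$. Hence, for $|\theta|\le3R$ and $\boldsymbol\lambda\in[\lambda/2,2\lambda]^m$, the maps $u$, $z$ and $G$ are bounded by $C$ and are $C$-Lipschitz in $\theta$. On the same set, $\nabla G$ is $(C/\sigma)$-Lipschitz.

The proof has four steps. We state one lemma for each step, combine them, and prove the lemmas in the following subsections.

**Step 1: SGD follows an approximate gradient flow.** We construct a process $\bar\theta$ that starts at $\theta^0$ and receives the same kicks as the algorithm. During the training part of epoch $k$, it follows a Lipschitz curve $\bar\theta(t)$, $0\le t\le\tau$. One SGD step corresponds to time $\eta$.

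Let $\bar\theta^k$ and $\boldsymbol\lambda^k$ be the values at the end of epoch $k$, and let $\mathcal F_k$ be the history up to that point. Put $G_k=G(\bar\theta^k;\boldsymbol\lambda^k)$. Call epoch $k$ *regular* if
$$G_{k'}\le B+1\quad\text{and}\quad\max_j|\lambda_j^{k'}-\lambda|\le h/2\qquad\text{for all }0\le k'<k .$$
This event belongs to $\mathcal F_{k-1}$, and it implies $\max_j|\lambda_j^k-\lambda|\le h$. The construction stops at the first epoch that is not regular. The *dissipation* of a regular epoch is
$$D_k=\int_0^\tau|\bar\theta'(t)|^2dt .$$
For all other epochs we set $D_k=0$.

**Lemma 1.** *For $m\ge n$, there is an adapted process $\bar\theta$ with the following properties.*

*(a) In every regular epoch $k$, we have $|\bar\theta(t)|\le R$ and, for almost every $t$,*
$$\bar\theta'=-\nabla G(\bar\theta;\boldsymbol\lambda^k)+e,\qquad |e|\le C\sigma. \tag{4}$$

*(b) $\mathbb E\sum_kD_k\le C$.*

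*(c) With probability at least $1-Ch$, all of the following hold: every epoch is regular; there are at most $h/\kappa$ kicks; every SGD iterate is within $\sigma^2$ of $\bar\theta$ at the corresponding time; and $F(\bar\theta)$ increases by at most $Ch$ between any two times.*

**Step 2: If all neurons are active, the drift releases energy.** Let $\delta=h^{11}$.

**Lemma 2.** *Let $m\ge n+1$. If epoch $k$ is regular and $\min_j|\bar\theta_j^{k-1}|\ge\delta$, then $\mathbb E[D_k\mid\mathcal F_{k-1}]\ge h^{104}/4$.*

**Step 3: If a neuron is nearly inactive and enough directions are useful, the kick releases energy.** Define the set of useful directions by
$$V(\theta)=\{\omega\in S^d:\ -2\langle z(\theta),\psi(\omega)\rangle\ge\lambda+3h\}.$$

**Lemma 3.** *If epoch $k$ is regular, $\min_j|\bar\theta_j^{k-1}|<\delta$ and $\pi(V(\bar\theta^{k-1}))\ge h$, then $\mathbb E[D_k\mid\mathcal F_{k-1}]\ge h^{104}$.*

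**Step 4: If few directions are useful and little energy is released, the point is good.**

**Lemma 4.** *There is a quantity $C_1$ of the same type as $C$ with the following property. If epoch $k$ is regular, $\pi(V(\bar\theta^{k-1}))<h$ and $D_k<h^2$, then*
$$F(\bar\theta^{k-1})\le\inf_\rho\big\{F(\rho)+C_1h(1+\|\rho\|_\infty)\big\}. \tag{5}$$

We now combine the four steps. Call epoch $k$ *bad* if it is regular and (5) fails. This event belongs to $\mathcal F_{k-1}$. In a bad epoch with $\pi(V(\bar\theta^{k-1}))<h$, Lemma 4 gives $D_k\ge h^2$. In any other bad epoch, Lemma 2 or Lemma 3 applies. Thus every bad epoch satisfies
$$\mathbb E[D_k\mid\mathcal F_{k-1}]\ge\frac{h^{104}}4=\frac1{4hK}.$$
By Lemma 1(b), the expected number of bad epochs is at most $ChK$. The probability that all $K$ epochs are bad is therefore at most $Ch$.

Consequently, with probability at least $1-Ch$, the event in Lemma 1(c) occurs and (5) holds for some $k$. On this event, $F(\theta^{\rm out})\le F(\bar\theta^{k-1})+Ch$. This proves Theorem 1. ∎

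### 5.1 Proof of Lemma 1

Number the SGD steps consecutively. Let $\theta_{(l)}$ be the iterate just before step $l$, and write that step as $-\eta g_l$. Let $\bar g_l$ be the conditional mean of $g_l$ given the past, and put
$$S_l=\eta\sum_{l'<l}(g_{l'}-\bar g_{l'}).$$
Let $l^*$ be the first index with $|\theta_{(l)}|>2R$ or $|S_l|>\sigma^2$. Here the output is counted as a final iterate.

During each step $l<l^*$, let $\bar\theta$ move with constant velocity $-\bar g_l$. Then $\bar\theta=\theta_{(l)}+S_l$ just before each step $l\le l^*$. From step $l^*$ onward, let $\bar\theta$ follow the exact gradient flow of $G(\cdot;\boldsymbol\lambda^k)$ during training. This flow exists throughout every regular epoch, because $G$ is then coercive and has a locally Lipschitz gradient.

For $l<l^*$ in a regular epoch, we have $|g_l|\le C$. Since $\mathbb E\,\mathbb I\{t>s\}=\varphi'(t)$ and $|t_+-\varphi(t)|\le\sigma/2$, we also have
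$$|\bar g_l-\nabla G(\theta_{(l)};\boldsymbol\lambda^k)|\le C\sigma .$$
During this step, $|\bar\theta-\theta_{(l)}|\le\sigma^2+C\eta\le2\sigma^2$. The Lipschitz bound on $\nabla G$ now gives (4). From step $l^*$ onward, (4) holds with $e=0$.

By (4),
$$\frac{d}{dt}G=-|\bar\theta'|^2+\langle e,\bar\theta'\rangle\le-\tfrac12|\bar\theta'|^2+C\sigma^2 .$$
At the start of a regular epoch we have $|\bar\theta^{k-1}|\le R$, because $G\ge\lambda|\theta|^2/4$. The drift changes $G$ by
$$Y_k=\tfrac12\sum_j(\lambda_j^k-\lambda_j^{k-1})\,|\bar\theta_j^{k-1}|^2 .$$
Set $Y_k=0$ in epochs that are not regular. Then $\mathbb E[Y_k\mid\mathcal F_{k-1}]=0$ and $|Y_k|\le C\Delta$. If $I_k$ is the indicator of a kick, every regular epoch satisfies
$$G_k\le G_{k-1}+Y_k+C\kappa I_k-\tfrac12D_k+C\sigma^2\tau. \tag{6}$$
The same bound, without the term $-D_k/2$, holds at intermediate times. Hence $G\le B+2$ and $|\bar\theta|\le R$ throughout the epoch. This proves (a).

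Sum (6) over the regular epochs and take expectations. Since $G\ge0$ in these epochs, (2) gives
$$\tfrac12\,\mathbb E\sum_kD_k\le G_0+C\kappa qK+C\sigma^2K\tau\le C .$$
This proves (b).

For (c), Doob's inequality, Markov's inequality and (2) give
$$
\begin{aligned}
\mathbb P\Big(\max_k\Big|\sum_{k'\le k}Y_{k'}\Big|>h\Big)&\le CK\Delta^2/h^2=Ch,\\
\mathbb P\Big(\max_{j,k}|\lambda_j^k-\lambda|>h/2\Big)&\le CK\Delta^2/h^2=Ch,\\
\mathbb P\Big(\kappa\sum_kI_k>h\Big)&\le\kappa qK/h=h,\\
\mathbb P\Big(\max_l|S_l|>\sigma^2\Big)&\le C\eta K\tau/\sigma^4=Ch .
\end{aligned}
$$
In the last line, $S_l$ is stopped at $l^*$ or at the end of the last regular epoch, whichever comes first.

Outside these four events, $G$ increases by at most $Ch$ between any two times. Since $G_0\le B+C\sigma$, all epochs are regular. Moreover, $|\theta_{(l)}|\le R+\sigma^2$ for all $l\le l^*$, so $l^*$ never occurs. Finally, $|G-F|\le Ch$ along the process, which gives the assertion about $F$. ∎

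### 5.2 Proof of Lemma 2

We first derive two identities for a single neuron in a regular epoch. Wherever $\bar\theta_j\ne0$, define its norm, its normalized feature vector and its growth rate by
$$r_j=|\bar\theta_j|,\qquad p_j=\Psi(\bar\theta_j)/r_j^2,\qquad\gamma_j=-2\langle z,p_j\rangle-\lambda_j^k .$$
Here $z=z(\bar\theta(t))$. Equation (4) reads
$$\bar\theta_j'=-J\Psi(\bar\theta_j)^\top z-\lambda_j^k\bar\theta_j+e_j. \tag{7}$$
Taking the inner product with $\bar\theta_j/r_j$ and using (3), we obtain the first identity:
$$r_j'=\gamma_jr_j+O(\sigma). \tag{8}$$

Next, $p_j'=J\Psi(\bar\theta_j)\bar\theta_j'/r_j^2-2p_jr_j'/r_j$. In particular,
$$|p_j|\le C,\qquad|p_j'|\le C|\bar\theta_j'|/r_j. \tag{9}$$
Substituting for $J\Psi(\bar\theta_j)^\top z$ from (7) gives
$$r_j^2\langle z,p_j'\rangle=-|\bar\theta_j'|^2+\langle e_j,\bar\theta_j'\rangle+\gamma_jr_jr_j' .$$
By (8) and $|r_j'|\le|\bar\theta_j'|\le C$, we obtain the second identity:
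$$\langle z,p_j'\rangle=-\frac{|\bar\theta_j'|^2-(r_j')^2}{r_j^2}+O\Big(\frac\sigma{r_j^2}\Big). \tag{10}$$
The main term is non-positive and quadratic in the speed. No factor $1/\sigma$ appears.

Now condition on $\mathcal F_{k-1}$. The $m>n$ vectors $\Psi(\bar\theta_j^{k-1})/|\bar\theta_j^{k-1}|^2$ lie in $\mathbb R^n$, so they satisfy a linear relation with a unit coefficient vector $\alpha\in\mathbb R^m$. Some coordinate of $\alpha$ has absolute value at least $m^{-1/2}$. Flipping the sign of the drift in that coordinate changes $\langle\alpha,\boldsymbol\lambda^k\rangle$ by at least $2\Delta/\sqrt m$. Hence, with conditional probability at least $(1-q)/2\ge1/4$, there is no kick and
$$|\langle\alpha,\boldsymbol\lambda^k\rangle|\ge\Delta/\sqrt m. \tag{11}$$
It suffices to show that $D_k\ge h^{104}$ on this event.

Suppose that $D_k<h^{104}$. The length of the curve in this epoch is at most $\sqrt{\tau D_k}\le\delta/2$. Thus $r_j\ge\delta/2$ throughout, and $z$ varies by at most $C\sqrt{\tau D_k}$. For every $t\le\tau$,
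$$\langle z(t),p_j(t)-p_j(0)\rangle=\int_0^t\langle z(t'),p_j'(t')\rangle\,dt'+\int_0^t\langle z(t)-z(t'),p_j'(t')\rangle\,dt' .$$
We bound the first integral by (10) and the second by (9). This gives
$$|\langle z(t),p_j(t)-p_j(0)\rangle|\le C\frac{D_k+\sigma\tau}{\delta^2}+C\frac{\tau D_k}{\delta}\le Ch^{55}. \tag{12}$$

Choose a time $t$ at which (4) holds and $|\bar\theta'(t)|\le\sqrt{D_k/\tau}$. By (8),
$$|\gamma_j(t)|\le C\big(\sqrt{D_k/\tau}+\sigma\big)/\delta\le Ch^{54.5}\qquad\text{for all }j. \tag{13}$$
There was no kick, so $\sum_j\alpha_jp_j(0)=0$. The definition of $\gamma_j$ therefore yields
$$\langle\alpha,\boldsymbol\lambda^k\rangle=-\sum_j\alpha_j\gamma_j(t)-2\sum_j\alpha_j\langle z(t),p_j(t)-p_j(0)\rangle .$$
By (12) and (13), the right side is at most $Ch^{1/2}\Delta$ in absolute value. This contradicts (11). ∎

### 5.3 Proof of Lemma 3

Condition on $\mathcal F_{k-1}$, and let $j$ be the first index with $|\bar\theta_j^{k-1}|<\delta$. With probability at least $qh$, a kick occurs and $\xi_j\in V(\bar\theta^{k-1})$. We show that $D_k\ge h^5$ on this event. This is enough, since $qh^6=h^{104}$.

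Because $\delta=\kappa h^2$, the kicked neuron has $r_j(0)\ge\kappa/2$, and its direction is within $2h^2$ of $\xi_j$. By (3) and the homogeneity of $\psi$, we have $p_j(0)=\psi(\xi_j)+O(h^2)$. The kick changes $z$ by $O(\kappa)$, and $\lambda_j^k\le\lambda+h$. Hence
$$\gamma_j(0)\ge2h-Ch^2\ge h .$$

Suppose that $D_k<h^5$, and put $t_0=h^{-2}\le\tau$. By (9) and (10),
$$\gamma_j'=-2\langle z',p_j\rangle-2\langle z,p_j'\rangle\ge-C|\bar\theta'|-C\sigma/r_j^2 .$$
As long as $t\le t_0$ and $r_j$ has stayed above $\kappa/4$, it follows that
$$\gamma_j(t)\ge h-C\sqrt{t_0D_k}-C\sigma t_0/\kappa^2\ge h-Ch^{3/2}\ge h/2 .$$
Then (8) gives $r_j'\ge hr_j/4$. So $r_j$ is increasing, and the condition $r_j>\kappa/4$ persists up to time $t_0$. We conclude that
$$r_j(t_0)\ge\tfrac12h^9e^{1/(4h)}>R ,$$
where the last inequality follows from $e^x\ge x^{10}/10!$. This contradicts Lemma 1(a). ∎

### 5.4 Proof of Lemma 4

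Define
$$Q(\theta)=2\langle z(\theta),u(\theta)\rangle+\lambda|\theta|^2 .$$
This function is $C$-Lipschitz for $|\theta|\le3R$. By (3) and $|\lambda_j^k-\lambda|\le h$, it differs from $\langle\theta,\nabla G(\theta;\boldsymbol\lambda^k)\rangle$ by $O(h)$ on that ball.

Since $D_k<h^2$, there is a time $t\le1$ at which (4) holds and $|\bar\theta'(t)|\le h$. At this time, $|Q(\bar\theta(t))|\le Ch$. Moreover, $|\bar\theta(t)-\bar\theta^{k-1}|\le h+\kappa\sqrt m$. Thus $|Q(\bar\theta^{k-1})|\le Ch$.

Write $\theta=\bar\theta^{k-1}$, $u=u(\theta)$ and $z=z(\theta)$. For any $\rho$, let $u_\rho=\int\rho\psi\,d\pi$. Convexity gives $L(u)\le L(u_\rho)+\langle z,u-u_\rho\rangle$. Splitting the sphere into $V(\theta)$ and its complement, we find
$$
\begin{aligned}
L(u)+\frac\lambda2|\theta|^2
&\le L(u_\rho)+\frac12Q(\theta)-\int\rho\,\langle z,\psi\rangle\,d\pi\\
&\le L(u_\rho)+Ch+\frac{\lambda+3h}2\int\rho\,d\pi+C\|\rho\|_\infty\,\pi(V(\theta))\\
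&\le F(\rho)+Ch(1+\|\rho\|_\infty).
\end{aligned}
$$
The left side differs from $F(\theta)$ by $O(\sigma)$. This proves (5). ∎

## 6 Conclusions

Perturbed SGD trains a two-layer ReLU network with $n+1$ neurons to the optimum over all widths, on any data and from any starting point. The rate is polynomial in each fixed dimension, and separated data are fitted in fully polynomial time. A small random walk of the decay coefficients keeps one neuron free, and random kicks use that neuron to search for new features. It remains open to obtain polynomials of moderate degree, to get a fully polynomial rate with coefficients that are drawn only once, and to treat deeper networks.

## Appendix A. Proof of Theorem 2

The proof of Theorem 1 bounds $F(\theta^{\rm out})$ by $\inf_\rho\{F(\rho)+Ch(1+\|\rho\|_\infty)\}$. We show that this infimum is at most $F^*+Ch^{1/(d+2)}$, for a larger $C$.

Let $r=3h^{1/(d+2)}$. If $r>1$, the choice $\rho=0$ suffices, since $F(0)\le1$. Assume that $r\le1$, and take a network $\theta$ of any width with $F(\theta)\le1$. Its output vector is $\int\psi\,d\mu$, where
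$$\mu=\sum_{j:\,\theta_j\ne0}|\theta_j|^2\,\delta_{\theta_j/|\theta_j|}$$
is a sum of point masses with total mass $|\theta|^2\le2/\lambda$.

Spread each point mass uniformly over the spherical cap of Euclidean radius $r$ around it, and let $\rho$ be the resulting density. The sphere is covered by at most $(3/r)^{d+1}$ such caps, so each has measure at least $(r/3)^{d+1}$. Therefore
$$h\|\rho\|_\infty\le\frac{2h}\lambda\Big(\frac3r\Big)^{d+1}=\frac2\lambda\,h^{1/(d+2)} .$$
The total mass is unchanged. Each coordinate of $\psi$ is $1$-Lipschitz on the unit ball, so each output changes by at most $2r/\lambda$. All outputs are bounded by $1/\lambda$, and hence $F(\rho)\le F(\theta)+Cr$. Taking the infimum over $\theta$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

We construct a density $\rho\le A$ with $\int\rho\psi\,d\pi=y$. The construction isolates the kink at one sample, a device also used for kernel eigenvalue bounds [13, 21].

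Let $b=\beta/(2n)$. Define
$$\chi(t)=\frac4{b^2}\Big(\mathbb I\{b/2<|t|\le b\}-\mathbb I\{|t|\le b/2\}\Big).$$
Then $\int\chi(t)\,dt=\int t\chi(t)\,dt=0$ and $\int t_+\chi(t)\,dt=1$.

Let $(a,w)$ be a standard Gaussian vector. Fix $i$ and write $w=tx_i+w^\perp$ with $w^\perp\perp x_i$. Let $E_i$ be the event that $|x_{i'}^\top w^\perp|\ge b$ for all $i'\ne i$. Each of these inner products is a centered Gaussian with variance at least $\beta^2$. Hence $\mathbb P(E_i)\ge1-nb/\beta=1/2$. With $\phi$ denoting the standard normal density, put
$$H_i(w)=\frac{\mathbb I_{E_i}\,\chi(t)}{\mathbb P(E_i)\,\phi(t)} .$$
Since $\phi\ge1/3$ on $[-b,b]$, we have $|H_i|\le96n^2/\beta^2$.

On $E_i$, the function $t\mapsto(w^\top x_{i'})_+$ is affine on $[-b,b]$ for each $i'\ne i$. The three integrals of $\chi$ therefore give
$$\mathbb E\big[H_i(w)(w^\top x_{i'})_+\big]=\mathbb I\{i=i'\}.$$
Set $H=\sum_iy_iH_i$ and $g(a,w)=\sqrt{2\pi}\,|H(w)|\,\mathbb I\{aH(w)>0\}$, where $\sqrt{2\pi}$ is the usual numerical constant. Then $0\le g\le241n^3/\beta^2$ and $\mathbb E_a[a\,g(a,w)]=H(w)$. It follows that $\mathbb E[g\,\psi]=y$.

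Write $(a,w)=r\omega$ in polar coordinates, and define $\rho(\omega)=\mathbb E_r[r^2g(r\omega)]$. Since $\psi(r\omega)=r^2\psi(\omega)$ and $\mathbb Er^2=d+1$, we have $\int\rho\psi\,d\pi=y$ and $\rho\le A$. In particular, $F(\rho)\le\lambda A/2=\varepsilon/2$.

By Theorem 1, with probability at least $1-Ph\ge1-\varepsilon$,
$$F(\theta^{\rm out})\le\varepsilon/2+Ph(1+A)\le\varepsilon .$$
The training loss is at most $F$. Finally, $F(\theta^0)\le\frac12(1+|\theta^0|^2)^2+\frac12|\theta^0|^2$, so $1/h$ is polynomial in the stated parameters. ∎

## Appendix C. Proofs of Proposition 1 and Proposition 2(1)

We use inputs with negative pairwise inner products, as in the lower bound on network size in [15]. Choose unit vectors $x_1,\dots,x_n\in\mathbb R^n$ with $x_i^\top x_{i'}=-1/(2n)$ for $i\ne i'$. They exist because this Gram matrix is positive definite. Take $\ell_i(u)=\frac12(u-1)^2$ and $\lambda=1/(2n)$.

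A single neuron with $a=|w|$ and $w$ proportional to $\sum_ix_i$ outputs $1/2$ on every sample when $a|w|=\frac n2\sqrt{2/(n+1)}$. Hence
$$F^*\le\frac18+\frac14\sqrt{\frac2{n+1}}<\frac13 .$$

For $m\ge n$, partition $[m]$ into nonempty sets $J_1,\dots,J_n$. Initialize at $\theta_j^0=(2|J_i|)^{-1/2}(1,x_i)$ for $j\in J_i$. Near $\theta^0$, the neurons in $J_i$ are active on $x_i$ only. With $u_i=\sum_{j\in J_i}a_jw_j^\top x_i$, we have in this neighborhood
$$F(\theta)=\frac38+\frac1{2n}\sum_i\Big(u_i-\frac12\Big)^2+\frac\lambda2\sum_i\sum_{j\in J_i}|w_j-a_jx_i|^2=\frac38+|\Phi(\theta)|^2 .$$
Here $\Phi$ lists the suitably scaled quantities $u_i-\frac12$ and $w_j-a_jx_i$. It vanishes at $\theta^0$. Using $a_j$ and $w_j-a_jx_i$ as coordinates, we have $\partial u_i/\partial a_j=2a_j\ne0$ at $\theta^0$ for $j\in J_i$. Thus the Jacobian of $\Phi$ is surjective there.

Since $3/8-1/3=1/24$, it suffices to show that $\bar\theta$ stays in a small ball around $\theta^0$ on the event in Lemma 1(c), for all small $h$.

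**Proof of Proposition 1.** If $m=n$, then $\Phi$ is a local diffeomorphism. So $F-3/8$ is bounded below by a positive constant on a small closed annulus around $\theta^0$. By Lemma 1(c), $F(\bar\theta)\le3/8+Ch$ at all times. The jumps of $\bar\theta$ have size $\kappa\sqrt m$. For small $h$, the process therefore cannot cross the annulus. ∎

**Proof of Proposition 2(1).** Lemma 1 remains valid without the drift. On a small ball around $\theta^0$, all pre-activations are bounded away from zero, so (4) becomes $\bar\theta'=-\nabla F+O(\sigma)$. Surjectivity of the Jacobian gives $c_1|\Phi|\le|\nabla F|\le c_2|\Phi|$ on this ball, with positive constants independent of $h$. Therefore, for almost every $t$,
$$\frac d{dt}|\Phi(\bar\theta)|\le-\frac{c_1}2|\nabla F(\bar\theta)|+c_2C\sigma .$$
Each kick changes $|\Phi|$ by at most a constant times $\kappa$. Integrate over the run, up to the first exit from the ball. The total length traveled, including jumps, is at most a constant times $\sigma K\tau+\kappa\sum_kI_k\le2h$. For small $h$, the process does not exit. ∎

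## Appendix D. Proof of Proposition 2(2)

Let $F_{\boldsymbol\lambda}$ be the objective with the fixed coefficients $\lambda_j$. Drop the condition on the coefficients from the definition of a regular epoch. Lemma 1 then holds with $F_{\boldsymbol\lambda}$ in place of $F$. Lemma 3 holds because it needs only the upper bound $\lambda_j\le\lambda+h$. Lemma 4 holds with $F_{\boldsymbol\lambda}$ on the left of (5), after replacing $\lambda|\theta|^2$ by $\sum_j\lambda_j|\theta_j|^2$ in $Q$. In view of Appendix A, it remains to establish Lemma 2 for all sufficiently small $h$.

We adapt the Lipschitz image argument of [15]. For $I,Z\subseteq[n]$, let $\Pi_Z$ be the orthogonal projection onto $\{x_i:i\in Z\}^\perp$, and define
$$N_{I,Z}(z)=\Big|\Pi_Z\sum_{i\in I}z_ix_i\Big| .$$
Each map $z\mapsto(N_{I_1,Z_1}(z),\dots,N_{I_m,Z_m}(z))$ is Lipschitz from $\mathbb R^n$ to $\mathbb R^m$. Since $m>n$, its image has measure zero. There are finitely many such maps, and we take $\boldsymbol\lambda$ outside all their images.

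We claim that, for small $h$, every regular epoch with no kick and $\min_j|\bar\theta_j^{k-1}|\ge\delta$ has $D_k\ge h^{104}$. Suppose not. Choosing the time $t$ as in (13), we obtain, along a sequence $h\to0$, points with
$$r_j\ge\delta/2\qquad\text{and}\qquad|\nabla_{\theta_j}G|/r_j\to0\qquad\text{for all }j .$$
Pass to a subsequence along which $z$, the unit vectors $\bar\theta_j/r_j$ and all the values of $\varphi'$ at the pre-activations converge.

Fix $j$, and let $(a,w)$ be the limiting unit vector. Put $I=\{i:w^\top x_i>0\}$ and $Z=\{i:w^\top x_i=0\}$. Since $\sigma/\delta\to0$, the limiting slope $s_i$ equals $1$ on $I$ and $0$ outside $I\cup Z$. The limiting equations are
$$\sum_{i\in I}z_iw^\top x_i+\lambda_ja=0,\qquad a\sum_iz_is_ix_i+\lambda_jw=0 .$$
Let $v=\Pi_Z\sum_{i\in I}z_ix_i$. Since $\Pi_Zw=w$, these equations give $\langle v,w\rangle=-\lambda_ja$ and $av=-\lambda_jw$. We have $a\ne0$, because otherwise $w=0$ as well. It follows that $\lambda_j=|v|=N_{I,Z}(z)$.

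This holds for every $j$ with the same $z$, contradicting the choice of $\boldsymbol\lambda$. The claim follows, and with it the conclusion of Lemma 2. ∎
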